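\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\cP{{\mathcal P}}
\def\hP{{\hat{\mathcal P}}}
\def\cS{{\mathcal S}}
\def\cA{{\mathcal A}}
\def\cN{{\mathcal N}}
\def\FS{\phi_{\rm FS}}
\def\pf{\noindent{\it Proof.} }
\def\done{\hfill$\Box$\medskip}

\title{\bf Optimality of the Diagonal Two Sample Mean Test for Normal Data in Exponential Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much power a two-sample mean test loses by keeping only the diagonal of the sample covariance matrix. The data are normal, the correlation matrices have eigenvalues bounded away from zero and infinity, the ratio of the two variances is common to all variables, and the alternatives are dense and local. If the dimension is at least $K^n$, where $n$ is the sample size and $K$ depends only on the eigenvalue bounds, the test of Feng and Sun is asymptotically uniformly most powerful among all tests invariant under shifts, rescalings and relabellings of the variables. No further structure of the correlations is needed. When tests are compared over small neighbourhoods of the correlation matrices, we also obtain the exact critical exponent for stationary sequences with continuous spectra, and the exact power envelope for identical blocks at all but finitely many exponential rates.
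\end{abstract}

\section{Introduction}
Let $X_{i1},\ldots,X_{in_i}$, $i=1,2$, be independent samples from $N_p(\mu_i,\Sigma_i)$, and write $n=n_1+n_2$. The Behrens--Fisher problem is to test
\begin{align}
H_0:\mu_1=\mu_2\quad\mbox{versus}\quad H_1:\mu_1\ne\mu_2
\end{align}
without knowing $\Sigma_1$ or $\Sigma_2$. For equal covariances and $p\le n-2$, Hotelling's $T^2$ test is uniformly most powerful among affine invariant tests (Anderson 2003, Section 5.6). For larger $p$ it does not exist. Bai and Saranadasa (1996) and Chen and Qin (2010) dropped the sample covariance matrix. Srivastava and Du (2008), Srivastava, Katayama and Kano (2013) and Feng et al.\ (2015) kept its diagonal, which restores scale invariance, but they needed $p$ to be bounded by a power of $n$. Building on Park and Ayyala (2013), Feng and Sun (2015) gave a shift and scale invariant diagonal test intended for arbitrarily large $p$.

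These tests ignore the correlations, and much work has gone into recovering the power lost in this way. Examples are estimated precision matrices (Cai, Liu and Xia 2014), grouping of correlated variables (Feng et al.\ 2017) and ridge regularization (Li et al.\ 2020). The optimality results that we know of concern either a restricted family of statistics or the worst direction of $\mu_1-\mu_2$. See Ingster and Suslina (2003) for known covariance and Wang (2026) for spiked covariances. They leave open whether a diagonal test can have a uniform optimality property like that of $T^2$.

We show that it does when the dimension is large enough. Suppose that the correlation matrices are well conditioned, that the variance ratio is common to all variables, and that $p\ge K^n$. Call a test invariant if it ignores the origins, units and labels of the variables. Against dense local alternatives, the asymptotic power of \emph{every} invariant test then depends on the standardized mean difference only through its Euclidean length, and it is at most the power of the Feng--Sun test. This includes banded correlation matrices, and directions in which the test with known covariance is far more powerful.

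Exponential growth is necessary. For a stationary sequence in unknown order we find a constant $c^*$, given by Szeg\H{o}'s integral, with the following property. If $n^{-1}\log p$ stays below $c^*$, an invariant test comes arbitrarily close to Hotelling's power with known covariance. If it stays above $c^*$, no invariant test improves on the Feng--Sun test throughout any neighbourhood of the model. For identical blocks of fixed size, the optimal power over small neighbourhoods decreases in finitely many steps, which we determine.

Our proofs compare distributions after a random relabelling. Such comparisons go back to Hannan and Robbins (1955), and the closest result is the bound of Han and Niles-Weed (2024) for a change in one of many independent coordinates. Here the coordinates are dependent and all of them change. We extract a common mixture component, as Balle et al.\ (2019) do for shuffled data. For hidden pairs, the balance between mutual information and $\log p$ is known from database alignment (Dai, Cullina and Kiyavash 2019), and the dominant role of additive statistics from Harchaoui, Liu and Pal (2024). Failure to recover the correlations does not by itself bound the power of a test, because weak information about many variables could add up. The main work is to exclude this.

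Section 2 states the results, and Section 3 evaluates the limiting powers in two examples. The proofs are in the Appendix.

\section{Our results}
Let $\sigma_{ik}^2$ be the diagonal entries of $\Sigma_i$ and $R_i$ its correlation matrix. With $\gamma=n_1/n_2$, the statistic of Feng and Sun (2015) is
\[
T_n=\frac{1}{n_1(n_1-1)n_2(n_2-1)}\sum_{k=1}^p\sum_{i\ne j}\sum_{s\ne t}
\frac{(X_{1ik}-X_{2sk})(X_{1jk}-X_{2tk})}{\hat\sigma^2_{1k(i,j)}+\gamma\hat\sigma^2_{2k(s,t)}},
\]
where the sample variances omit the indicated observations. Their test $\FS$ rejects when $T_n/\hat\sigma_n$ exceeds the upper normal quantile $z_\alpha$. Here
\[
\hat\sigma_n^2=\frac{2\hat t_1}{n_1(n_1-1)}+\frac{2\hat t_2}{n_2(n_2-1)}+\frac{4\hat t_{12}}{n_1n_2},
\]
and $\hat t_i$ and $\hat t_{12}$ are the averages, over four distinct observations, of
\[
\tfrac12(X_{ia}-X_{ib})^TD^{-1}(X_{ic}-X_{id})\,(X_{ic}-X_{ib})^TD^{-1}(X_{ia}-X_{id})
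\]
and of $\frac14\{(X_{1a}-X_{1b})^TD^{-1}(X_{2c}-X_{2d})\}^2$. In each term $D=\diag(\hat\sigma_{1k}^2+\gamma\hat\sigma_{2k}^2)$ is computed without those four observations.

A possibly randomized test is \emph{invariant} if its rejection probability is unchanged when all observations are transformed by $x\mapsto Mx+v$. Here $v\in\mathbb R^p$, and $M$ is a permutation matrix times a nonsingular diagonal matrix, whose entries may be negative. The test $\FS$ is invariant. A test that uses a known ordering of the variables is not.

Let $R_0$ be the correlation matrix of $\bar X_1-\bar X_2$, and define $\theta\in\mathbb R^p$ by
\[
\theta_k=(\mu_{1k}-\mu_{2k})\big/(\sigma_{1k}^2/n_1+\sigma_{2k}^2/n_2)^{1/2}.
\]
All parameters may vary with $n$. We use the following conditions as $n,p\to\infty$.
\begin{itemize}
\item[(C1)] $n_1/n\to\kappa\in(0,1)$.
\item[(C2)] The eigenvalues of $R_1$ and $R_2$ lie in $[\lambda,1/\lambda]$ for a fixed $\lambda\in(0,1/2]$, and $\sigma_{1k}/\sigma_{2k}$ does not depend on $k$.
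\item[(C3)] $\|\theta\|^2=O(\sqrt p)$ and $\max_k|\theta_k|\to0$.
\item[(C4)] $\sum_k\theta_k^4=O(1)$.
\end{itemize}
Under (C2), $R_0=wR_1+(1-w)R_2$ for some $w\in(0,1)$, and $R_1$ may differ from $R_2$. The variance ratios are taken equal because otherwise they would serve as labels. Condition (C3) describes dense alternatives at the scale where the power is nontrivial. For a symmetric matrix $A\ne0$, put
\[
\beta(A)=\Phi\left(-z_\alpha+\frac{\theta^TA\theta}{\sqrt{2\tr\{(AR_0)^2\}}}\right).
\]
Hotelling's test with known covariances has power $\beta(R_0^{-1})+o(1)$. Lemma 1 shows that $\FS$ has asymptotic level $\alpha$ and power $\beta(I)+o(1)$. Our main result is the following.

\begin{thm}
There is a constant $K$, depending only on $\lambda$, such that the following holds under (C1)--(C3) whenever $p\ge K^n$. Let $\phi$ be any sequence of invariant tests.
\begin{itemize}
\item[(i)] If $\theta'$ also satisfies (C3) and $\|\theta'\|=\|\theta\|$, then $E_\theta\phi-E_{\theta'}\phi\to0$.
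\item[(ii)] If $\limsup E_0\phi\le\alpha$, then $\limsup(E_\theta\phi-E_\theta\FS)\le0$.
\end{itemize}
\end{thm}

The theorem holds along every sequence of parameters, so it is uniform in them. The competitor $\phi$ may be designed with full knowledge of $\theta$, $\Sigma_1$ and $\Sigma_2$, and it needs the correct level only at these covariances.

To locate the transition, we construct a test that does use the correlations. Let $y_{il}$, $1\le l<n_i$, be the Helmert contrasts of sample $i$. They are independent $N_p(0,\Sigma_i)$ vectors, independent of the sample means. With $r=\lfloor\sqrt n\rfloor$ and $\nu_i=n_i-1-r$, put
\[
v_0=\bar X_1-\bar X_2,\qquad v_l=\frac{y_{1l}}{\sqrt{n_1}}+\frac{y_{2l}}{\sqrt{n_2}}\quad(1\le l\le r),\qquad S_i=\frac1{\nu_i}\sum_{l>r}y_{il}y_{il}^T,
\]
and $S_0=S_1/n_1+S_2/n_2$. Given a matrix $\hat A$ computed from $S_1$ and $S_2$, reject $H_0$ when
\begin{align}\label{rank}
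\#\{0\le l\le r:\ v_l^T\hat Av_l\ge v_0^T\hat Av_0\}\le\alpha(r+1).
\end{align}
By exchangeability, this test has level $\alpha$ for all $\Sigma_1$ and $\Sigma_2$. The contrasts are those of Scheff\'e (1943), and Wang (2026) uses the same calibration.

For a matrix $M$, let $M_V$ be its principal submatrix on $V$. For a partition $\cP$, let $M^\cP$ be $M$ with the entries between different cells set to zero. Fix an integer $L$. Among partitions of $\{1,\ldots,p\}$ with cells of size at most $L$, let $\hP$ minimize
\begin{align}\label{crit}
\sum_{V\in\cP}\left\{\frac{\nu_1}2\log\det S_{1,V}+\frac{\nu_2}2\log\det S_{2,V}-\log p-n^{2/3}\right\},
\end{align}
with ties broken at random. Let $\phi_L$ be the test (\ref{rank}) with $\hat A=(S_0^{\hP})^{-1}$. It is invariant. It resembles the composite test of Feng et al.\ (2017), with blocks chosen by penalized likelihood as in Devijver and Gallopin (2018). We do not claim that $\hP$ can be computed efficiently.

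The sharp results compare tests over neighbourhoods, as in local minimax theory. Let $\cN_\eta$ be the set of pairs $(R_1',R_2')$ of correlation matrices with eigenvalues in $[\lambda,1/\lambda]$ and $\|R_i'-R_i\|_F^2\le\eta p$. The variances and $\theta$ are held fixed over $\cN_\eta$, and $\beta$ always refers to its centre. Define
\[
h(V)=\frac\kappa2\log\det R_{1,V}+\frac{1-\kappa}2\log\det R_{2,V}.
\]

\begin{thm}
Assume (C1)--(C4). Let $(R_i)_{jk}=(2\pi)^{-1}\int_{-\pi}^{\pi}\cos\{(j-k)t\}f_i(t)\,dt$ for fixed even continuous functions $f_i$ with $\lambda\le f_i\le1/\lambda$, and put
\[
c^*=-\frac1{4\pi}\int_{-\pi}^{\pi}\{\kappa\log f_1(t)+(1-\kappa)\log f_2(t)\}\,dt .
\]
\begin{itemize}
\item[(i)] Let $\liminf n^{-1}\log p>c^*$ and $\eta>0$. Every sequence of invariant tests with $\sup_{\cN_\eta}E_0\phi\le\alpha+o(1)$ satisfies $\inf_{\cN_\eta}(E_\theta\phi-E_\theta\FS)\le o(1)$.
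\item[(ii)] Let $\limsup n^{-1}\log p<c^*$. For every $\varepsilon>0$ there are $L$ and $\eta>0$ such that $\sup_{\cN_\eta}|E_\theta\phi_L-\beta(R_0^{-1})|\le\varepsilon+o(1)$.
\end{itemize}
\end{thm}

Next, let $B_1$ and $B_2$ be fixed $b\times b$ correlation matrices, and let $\cP$ be a partition of $\{1,\ldots,b\}$. Let $H(\cP)$ be the group of signed permutation matrices that commute with both $B_1^\cP$ and $B_2^\cP$. Let $\cA(\cP)$ be the space of symmetric matrices that commute with every element of $H(\cP)$. The group contains the sign change of each cell, so these matrices are block diagonal along $\cP$. If all cells are singletons, they are the multiples of $I$.

\begin{thm}
Assume (C1)--(C4), $p=Jb$, $R_i=I_J\otimes B_i$ and $n^{-1}\log p\to c\in(0,\infty)$. Suppose that $\sum_{V\in\cP}\{h(V)-c\}$ has a unique minimizer $\cP_c$ among the partitions of $\{1,\ldots,b\}$, and put
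\[
\beta^*=\max_{0\ne A\in\cA(\cP_c)}\beta(I_J\otimes A).
\]
\begin{itemize}
\item[(i)] For every $\eta>0$, every sequence of invariant tests with $\sup_{\cN_\eta}E_0\phi\le\alpha+o(1)$ satisfies $\inf_{\cN_\eta}E_\theta\phi\le\beta^*+o(1)$.
\item[(ii)] There is an invariant test $\phi$ of level $\alpha$, built from $B_1$, $B_2$, $\cP_c$ and a maximizing $A$, such that $\lim_{\eta\downarrow0}\limsup_n\sup_{\cN_\eta}|E_\theta\phi-\beta^*|=0$.
\end{itemize}
\end{thm}

Since $h$ is submodular, the minimizer is unique for all but at most $b-1$ values of $c$, and it becomes finer as $c$ increases (Narayanan 1991). These are the partitions used for information based clustering by Chan et al.\ (2016).

\section{Power comparison}
The following numbers are limits computed from the theorems, with $\alpha=0.05$ and $R_1=R_2$.

First take autoregressive correlations $\rho^{|j-k|}$. Then $e^{nc^*}=(1-\rho^2)^{-n/2}$. Let the $\theta_k$ have equal magnitudes and signs $++--++\cdots$. The noncentrality in $\beta(R_0^{-1})$ is asymptotically $\{(1+\rho^2)/(1-\rho^2)\}^{3/2}$ times that in $\beta(I)$. If $\rho=0.6$ and the latter noncentrality is one, the two powers are $0.93$ and $0.26$. The transition between them occurs at the growth rate $p=1.25^n$.

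Next take blocks of three variables with correlations $B_{12}=0.8$, $B_{23}=0.6$ and $B_{13}=0.48$. Suppose that the outer products of the blocks of $\theta$ sum to a multiple of $I$, and that the noncentrality of $\FS$ is $0.5$. Theorem 3 gives three regimes.
\begin{center}
\begin{tabular}{lcc}
\hline
Growth rate & $\cP_c$ & $\beta^*$\\ \hline
$1<e^c<5/4$ & $\{1,2,3\}$ & $0.72$\\
$5/4<e^c<5/3$ & $\{1,2\},\{3\}$ & $0.63$\\
$e^c>5/3$ & $\{1\},\{2\},\{3\}$ & $0.13$\\ \hline
\end{tabular}
\end{center}
The last value is the power of $\FS$.

\appendix
\section*{Appendix: Proofs of the theorems}
The positive constants $C$ and $c_0$ may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2$ norm, according to its argument. We pass to subsequences when a bounded scalar needs to converge.

\subsection*{Preliminaries}
Standardize the coordinates of $\bar X_1-\bar X_2$ to obtain $z\sim N_p(\theta,R_0)$, and standardize the contrasts $y_{il}$ in the same way. Stack these vectors as the rows of an $N\times p$ matrix $Y$, where $N=n-1$ and $z$ comes first. By (C2), this standardization is a row scaling followed by a column scaling. An invariant test is therefore a function of $Y$ that is unchanged when the columns are permuted or multiplied by nonzero numbers. We use three standard facts.

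(F1) Let a Gaussian matrix have independent rows whose correlation matrices have norm at most $C$. If $\psi_k$ is a square integrable function of column $k$, possibly Hilbert space valued, then $\var(\sum_k\psi_k)\le C\sum_k\var(\psi_k)$. To see this, expand in products of Hermite polynomials. Different multi-indices are orthogonal. For one nonzero multi-index, the covariance across columns is a Schur product of the row correlation matrices, and its norm is at most that of any factor.

(F2) If $A$ is symmetric, $\|A\|\le C$ and $\|A\|_F^2\ge p/C$, then
\[
\frac{z^TAz-\tr(AR_0)-\theta^TA\theta}{\sqrt{2\tr\{(AR_0)^2\}}}\to N(0,1).
\]
The cross term is $O_p(\|\theta\|)=o_p(\sqrt p)$, and Lindeberg's theorem applies after diagonalization.

(F3) If a log likelihood ratio tends to $N(-d^2/2,d^2)$ under the null, with $d\ge0$, then tests of asymptotic level $\alpha$ have power at most $\Phi(d-z_\alpha)+o(1)$. This follows from the Neyman--Pearson lemma and Le Cam's third lemma.

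The first lemma is the normal case of the limit stated by Feng and Sun (2015). We prove it because we need it uniformly in $p$.

\begin{lemma}
Under (C1)--(C3), $E_\theta\FS=\beta(I)+o(1)$.
\end{lemma}
\pf By invariance take $\mu_2=0$ and $\sigma_{1k}^2+\gamma\sigma_{2k}^2=1$. Then $z=\sqrt{n_1}(\bar X_1-\bar X_2)$ and $R_0=\Sigma_1+\gamma\Sigma_2$. Write $n_1T_n=\sum_k\psi_k$. Here $\psi_k$ is the average of $n_1u/a$, where $u$ and $a$ are the numerator and denominator in $T_n$. Let $\tilde a$ be the denominator computed from the full samples.

The following orders hold in every fixed $L^q$, uniformly in $k$. Both $a$ and $\tilde a$ are convex combinations of normalized chi-squared variables, so their inverses are $1+O(n^{-1/2})$. Independence of $u$ and $a$ gives $E\psi_k=\theta_k^2\{1+o(1)\}$. Also $\tilde a-a=\rho/n_1+O(n^{-3/2})$, where
\[
\rho=X_{1ik}^2+X_{1jk}^2-2\sigma_{1k}^2+\gamma^2(X_{2sk}^2+X_{2tk}^2-2\sigma_{2k}^2).
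\]
Hence $n_1u/a=n_1u/\tilde a+u\rho/\tilde a^2+O(n^{-1/2})$. The average of $n_1u$ is $z_k^2-\tilde a$. The average of $u\rho$ is a two-sample $U$-statistic whose kernel has bounded moments and mean $O(n^{-1/2})$, so it is $O(n^{-1/2})$. Thus $\psi_k=z_k^2-1+O(n^{-1/2})$. The formula for $E\psi_k$ and (F1) now give $n_1T_n=\|z\|^2-p+o_p(\sqrt p)$.

In $\hat t_i$ and $\hat t_{12}$, the matrix $D$ is independent of the four observations. Each bilinear form is $O(\sqrt p)$ in $L^2$, and it changes by $O(\sqrt{p/n})$ when $D$ is replaced by $I$. After this replacement the estimators are $U$-statistics with means $\tr(\Sigma_i^2)$ and $\tr(\Sigma_1\Sigma_2)$ and variances $O(p^2/n)$. Therefore $n_1^2\hat\sigma_n^2=2\tr(R_0^2)+o_p(p)$, and (F2) applies.\done

\subsection*{Proof of Theorem 1}
The next lemma shows that, to first order, a symmetric function of many independent observations responds only to the sum of their densities.

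\begin{lemma}
Let $f_k$ and $f_k'$, $1\le k\le M$, be probability densities in $L^2(Q)$, where $Q$ is a probability measure. Suppose that $\min(f_k,f_k')\ge\varepsilon>0$ for at least $s\ge2$ indices $k$. Put $m_0=\varepsilon(s-1)$, $\Delta_k=f_k'-f_k$ and $a_k=\max(\|f_k\|,\|f_k'\|)$. For every symmetric function $g$ with values in $[0,1]$,
\[
\left|\int g\Big(\bigotimes_kf_k'-\bigotimes_kf_k\Big)dQ^M\right|\le\frac1{\sqrt{m_0}}\Big\|\sum_k\Delta_k\Big\|+\frac3{m_0}\sum_ka_k\|\Delta_k\|.
\]
\end{lemma}
\pf Number the indices so that $a_1$ is smallest, and put $f_k^t=f_k+t\Delta_k$. The form $G(u_1,\ldots,u_M)=\int g\bigotimes_ku_k\,dQ^M$ is symmetric and multilinear. Therefore
\begin{align}\label{der}
\frac d{dt}G(f_1^t,\ldots,f_M^t)=G\Big(\sum_k\Delta_k,(f_l^t)_{l\ne1}\Big)+\sum_{k\ne1}G\big(\Delta_k,f_1^t-f_k^t,(f_l^t)_{l\ne1,k}\big).
\end{align}
In each term, at least $s-2$ of the densities $f_l^t$ are mixtures that choose $Q$ with probability $\varepsilon$. The number $Z$ that do so is binomial, and $E(Z+1)^{-1}\le1/m_0$. Condition on these choices.

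Let $u$ and $v$ have mean zero under $Q$. By the symmetry of $g$, a factor $u$ can be replaced by its average over $Z+1$ independent $Q$-variables. This average has $L^2$ norm $\|u\|/\sqrt{Z+1}$. Likewise, $u\otimes v$ can be replaced by its average over the ordered pairs of $Z+2$ such variables, which has norm at most $\sqrt2\|u\|\|v\|/(Z+1)$. Apply these bounds to (\ref{der}), use $\|f_1^t-f_k^t\|\le2a_k$, and integrate over $t\in[0,1]$.\done

\noindent{\it Step 1: conditionally independent columns.}
Let $e$ be the first unit vector of $\mathbb R^N$. We can write
\[
\lambda^{-1/2}Y=x+W+e\xi^T,\qquad \xi=\lambda^{-1/2}\theta .
\]
Here $W$ has independent standard normal entries. The matrix $x$ is independent of $W$, and its rows are independent centred normal vectors with covariances $R_i/\lambda-I$, where $i\in\{0,1,2\}$ according to the row. Every column $x_k$ has the same law $N_N(0,(1/\lambda-1)I)$, and (F1) holds for $x$ with constant $2/\lambda$.

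The test is a symmetric function of the lines spanned by the columns of $Y$. Let $Q$ be the uniform law on lines, each represented by a unit vector $u$. The line spanned by an $N_N(y,I)$ vector has $Q$-density
\[
q_y(u)=\int_{\mathbb R}|t|^{N-1}e^{-\|tu-y\|^2/2}dt\Big/\int_{\mathbb R}|t|^{N-1}e^{-t^2/2}dt .
\]
Given $x$, the lines are independent with densities $q_{x_k+\xi_ke}$. If $\partial$ denotes differentiation in $y$ along $e$, then
\begin{align}\label{ker}
q_y\ge e^{-\|y\|^2/2},\qquad|\partial^jq_y|\le C^Ne^{\sqrt N\|y\|}\quad(0\le j\le4).
\end{align}
The first bound follows by pairing $t$ with $-t$. For the second, the differentiated integrand is at most $C|t|^{N-1}\exp\{-(|t|-\|y\|)^2/4\}$. Its integral is at most $C^N(\|y\|+\sqrt N)^{N-1}$, and the denominator is at least $C^{-N}N^{(N-1)/2}$.

\medskip\noindent{\it Step 2: four priors.}
Put $\vartheta=\lambda^{-1/2}\theta$, $v=\|\vartheta\|^2/p$ and $\tau=\|\theta\|^2/\tr(R_0^2)$. Both $v$ and $\tau$ are $O(p^{-1/2})$. Consider four choices of $\xi$, independent of each other and of $(x,W)$:
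\begin{itemize}
\item $\xi^0=\vartheta$;
\item $\xi^1$ has independent coordinates, each uniform on the list $\pm\vartheta_1,\ldots,\pm\vartheta_p$;
\item $\xi^2\sim N_p(0,vI)$;
\item $\xi^3\sim N_p(0,\lambda^{-1}\tau R_0^2)$.
\end{itemize}
All four have $E\|\xi\|^2=\|\vartheta\|^2$. Let $\pi_j$ be the rejection probability of $\phi$ under $\xi^j$. We show that consecutive $\pi_j$ differ by $o(1)$. Below, $C$ depends only on $\lambda$, since fixed factors are absorbed into $C^N$ for large $N$.

Put $\psi_k(t)=q_{x_k+te}-q_{x_k}\in L^2(Q)$ and $\bar\psi(t)=E\psi_k(t)$. The function $\bar\psi$ does not depend on $k$. It is even, because $q_{-y}=q_y$ and $x_k$ is symmetric. The coordinates of each $\xi$ are either bounded, or normal with variance $O(p^{-1/2})$. So (\ref{ker}), and (F1) applied conditionally on $\xi$, give
\begin{align}\label{fl}
\sum_kE\|\psi_k(\xi_k)\|^2\le C^N\sqrt p,\qquad E\Big\|\sum_k\{\psi_k(\xi_k)-\bar\psi(\xi_k)\}\Big\|\le C^Np^{1/4}.
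\end{align}
By evenness, $\sum_k\bar\psi(\xi_k^1)$ has mean $\sum_k\bar\psi(\xi_k^0)$, and its variance is at most $C^N\sqrt p$. For $\xi=\xi^2$ or $\xi^3$, evenness, Taylor's formula and (\ref{ker}) give
\[
E\Big\|\sum_k\bar\psi(\xi_k)-\tfrac12\bar\psi''(0)\|\xi\|^2\Big\|\le C^N\sum_kE\big(\xi_k^4e^{\sqrt N|\xi_k|}\big)\le C^N .
\]
In these two cases $\var(\|\xi\|^2)=O(1)$, and $\|\bar\psi''(0)\|\le C^N$.

Now let $(\xi,\xi')$ be $(\xi^0,\xi^1)$ or $(\xi^2,\xi^3)$. Apply Lemma 2 conditionally on $(x,\xi,\xi')$, with $f_k=q_{x_k+\xi_ke}$ and $f_k'=q_{x_k+\xi_k'e}$. The bounds above, together with $Ea_k^2\le C^N$ and the Cauchy--Schwarz inequality, yield
\[
E\Big\|\sum_k\Delta_k\Big\|\le C^Np^{1/4},\qquad E\sum_ka_k\|\Delta_k\|\le C^Np^{3/4}.
\]
For each $k$, both $\|x_k+\xi_ke\|^2$ and $\|x_k+\xi_k'e\|^2$ are at most $2N/\lambda$ with probability $1-o(1)$, uniformly in $k$. By Markov's inequality, with probability tending to one this holds for at least half of the indices. On that event (\ref{ker}) allows $m_0\ge C^{-N}p$. Hence
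\[
|\pi_0-\pi_1|+|\pi_2-\pi_3|\le C^Np^{-1/4}+o(1),
\]
which tends to zero for $p\ge K^n$ with $K=2C^4$.

Passing from $\xi^1$ to $\xi^2$ changes only the law of the independent variables $W_{1k}+\xi_k$. Their density with respect to $N(0,1)$ is
\[
E\{e^{-\xi_k^2/2}\cosh(\xi_kt)\}=\sum_jE(\xi_k^j)\,\mathrm{He}_j(t)/j!,
\]
where $\mathrm{He}_j$ are the Hermite polynomials. This density is at least $1/2$ for large $n$. The first three moments of $\xi_k^1$ and $\xi_k^2$ agree. The chi-squared divergence for one coordinate is therefore $O(v^2\max_k\vartheta_k^4+v^4)=o(1/p)$, and so $\pi_1-\pi_2\to0$.

\medskip\noindent{\it Step 3: conclusion.}
We have shown that $E_\theta\phi=\pi_3+o(1)$. Since $\pi_3$ depends on $\theta$ only through $\|\theta\|$, this proves (i). Under $\xi^3$, the row $z$ has law $N_p(0,R_0+\tau R_0^2)$ and the other rows have their null laws. Let $r_k$ be the eigenvalues of $R_0$. Under the null, the log likelihood ratio is
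\[
\frac12\sum_k\left\{\frac{\tau r_k}{1+\tau r_k}\zeta_k^2-\log(1+\tau r_k)\right\},
\]
with independent standard normal $\zeta_k$. As $\max_k\tau r_k\to0$, (F3) applies with $d^2=\tau^2\tr(R_0^2)/2=\|\theta\|^4/\{2\tr(R_0^2)\}$. Thus $\pi_3\le\beta(I)+o(1)$, and Lemma 1 gives (ii).\done

\subsection*{Proof of Theorems 2(i) and 3(i)}
Fix positive definite $b\times b$ correlation matrices $B_1$, $B_2$ and a partition $\cP$ of $\{1,\ldots,b\}$. Define $h$ from $B_1$ and $B_2$, and put $B_0=wB_1+(1-w)B_2$. Cut the first $Jb$ variables into $J=\lfloor p/b\rfloor$ consecutive blocks, with signals $\theta_{(j)}$. Call the $m=\lfloor J/n\rfloor$ blocks with the smallest $\|\theta_{(j)}\|$ \emph{broken}, and the others \emph{intact}. Let $R_i'$ be block diagonal, equal to $B_i$ on intact blocks, to $B_i^\cP$ on broken blocks, and to the identity on the leftover variables.

\begin{lemma}
Assume (C1), (C3) and a common variance ratio. Suppose that for some $\delta>0$ and all large $n$ we have $\log p\ge\delta n$ and
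\begin{align}\label{merge}
\sum_{V\in\cS}h(V)-h\Big(\bigcup_{V\in\cS}V\Big)\le(|\cS|-1)(n^{-1}\log p-\delta)\qquad(\cS\subseteq\cP,\ |\cS|\ge2).
\end{align}
Then, at $(R_1',R_2')$, every invariant test with $E_0\phi\le\alpha+o(1)$ has $E_\theta\phi\le\Phi(d-z_\alpha)+o(1)$, where
\[
d=\max_{0\ne A\in\cA(\cP)}\frac{\sum_j\theta_{(j)}^TA\theta_{(j)}}{\sqrt{2J\tr\{(AB_0)^2\}}}.
\]
\end{lemma}
\pf Let $P$ and $Q$ be the null laws of an intact and a broken $N\times b$ block. In this proof $z$ is the first row of a block. The score under $P$ for perturbing $B_0$ in a symmetric direction $\Gamma$ is
\[
s_\Gamma=\tfrac12\{z^TB_0^{-1}\Gamma B_0^{-1}z-\tr(B_0^{-1}\Gamma)\}.
\]
Define $s_\Gamma^Q$ in the same way from $B_0^\cP$.

\medskip\noindent{\it Step 1: averaging the signal.}
Changing the sign of a whole block preserves both the test and $R_i'$. So we may give the $\theta_{(j)}$ independent random signs. An intact block then has $P$-density
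\[
f_j=\exp(-\theta_{(j)}^TB_0^{-1}\theta_{(j)}/2)\cosh(\theta_{(j)}^TB_0^{-1}z)=1+s_{\theta_{(j)}\theta_{(j)}^T}+O(\|\theta_{(j)}\|^4),
\]
with the remainder in $L^2(P)$. Moreover $f_j\ge1/2$ for large $n$. The same holds for broken blocks with $Q$ and $s^Q$.

We apply Lemma 2 to one class of blocks at a time, conditionally on the other variables. Replacing $f_j$ by $1$ on all broken blocks changes the power by $O(m^{-1/2}(m/J)\|\theta\|^2)=O(n^{-1/2})$. Replacing the $f_j$ of the intact blocks by their average $\bar f$ changes it by $O(\|\theta\|^2/J)=o(1)$, because then $\sum_j\Delta_j=0$. By (C3), removing the signal from the leftover variables also costs $o(1)$, and
\[
\bar f=1+s_{\bar\Gamma}+o(p^{-1/2})\ \mbox{ in }L^2(P),\qquad\bar\Gamma=J^{-1}\sum_{j\le J}\theta_{(j)}\theta_{(j)}^T=O(p^{-1/2}).
\]
Choose $A^*\in\cA(\cP)$ such that $\tr(A\bar\Gamma)=\tr(AB_0A^*B_0)$ for all $A\in\cA(\cP)$, and put $\Gamma=\bar\Gamma-B_0A^*B_0$. Then $\Gamma=O(p^{-1/2})$, it is orthogonal to $\cA(\cP)$, and
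\begin{align}\label{dd}
J\|s_{B_0A^*B_0}\|^2=J\tr\{(A^*B_0)^2\}/2=d^2 .
\end{align}

\noindent{\it Step 2: truncation.}
For $\cS\subseteq\cP$, let $Y_\cS$ denote the columns of a block that lie in the cells of $\cS$. Let $\ell_\cS$ be the density of their law under $P$ with respect to their law under $Q$. Under $P$, $\log\ell_\cS$ is a sum of $N$ independent, uniformly subexponential variables. Its mean is $n$ times the left side of (\ref{merge}), plus $o(n)$. Hence the event
\[
\mathcal E=\{\|z\|^2\le n,\ \ \ell_\cS\le p^{|\cS|-1}e^{-\delta n/2}\mbox{ whenever }|\cS|\ge2\}
\]
has $P$-probability at least $1-e^{-c_0n}$. The function $\tilde s=\{s_\Gamma-E_P(s_\Gamma\mid\mathcal E)\}1_{\mathcal E}$ has mean zero, and
\begin{align}\label{tr}
|\tilde s|\le Cnp^{-1/2}=o(1),\qquad\|\tilde s-s_\Gamma\|\le Cp^{-1/2}e^{-c_0n}.
\end{align}
In particular, $\bar f-\tilde s$ is a probability density.

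\medskip\noindent{\it Step 3: the direction $\Gamma$ does not affect the power.}
We claim that replacing $\bar f$ by $\bar f-\tilde s$ in one intact block changes the power by $o(1/p)$, uniformly in the laws of the other intact blocks. Call this block $Y^0$, and call the broken blocks $Y^1,\ldots,Y^m$. Let $g$ be the test integrated over all other variables. Up to sign, the change is
\[
E_{Q^{m+1}}\{g\,\Psi(Y^0)\},\qquad\Psi=\tilde s\,dP/dQ .
\]
Both $g$ and $Q^{m+1}$ are unchanged when the $m+1$ copies of any one cell are permuted. We may therefore replace $\Psi(Y^0)$ by its average $U$ over all ways of choosing one copy of each cell. The cells are independent under $Q$, and $E_Q\Psi=0$. Hoeffding's decomposition gives
\[
U=\sum_{\emptyset\ne\cS\subseteq\cP}U_\cS,\qquad\|U_\cS\|^2\le m^{-|\cS|}\|E_Q(\Psi\mid Y_\cS)\|^2,\qquad E_Q(\Psi\mid Y_\cS)=\ell_\cS E_P(\tilde s\mid Y_\cS),
\]
with norms taken under $Q$. If $|\cS|\ge2$, the last function vanishes unless $\ell_\cS\le p^{|\cS|-1}e^{-\delta n/2}$. Since $E_Q\ell_\cS=1$ and $p/m=O(n)$, (\ref{tr}) yields
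\[
\|U_\cS\|^2\le Cn^2(p/m)^{|\cS|}e^{-\delta n/2}p^{-2}=o(p^{-2}).
\]

If $|\cS|=1$, then $\ell_\cS=1$. Replacing $\tilde s$ by $s_\Gamma$ changes $U_\cS$ by $O(m^{-1/2}p^{-1/2}e^{-c_0n})=o(1/p)$ in $L^2$. The conditional expectation of a score is the score of the marginal law. After this replacement, the terms with $|\cS|=1$ therefore add up to
\[
\frac1{m+1}\sum_{j=0}^ms^Q_{\Gamma^\cP}(Y^j).
\]
Both $g$ and $Q^{m+1}$ are also unchanged when one element of $H(\cP)$ acts on all $m+1$ blocks. So we may replace $\Gamma^\cP$ by its average under conjugation by $H(\cP)$. This equals the average of $\Gamma$, because $\Gamma^\cP$ is the average of $\Gamma$ over the sign changes of cells. The average of $\Gamma$ is its orthogonal projection on $\cA(\cP)$, which is zero. The claim follows.

Apply the claim to each intact block in turn, at a total cost of $o(1)$. The intact blocks are now independent with common density $1+u$, where $u=s_{B_0A^*B_0}+o(p^{-1/2})$ in $L^2(P)$. All other variables have their null laws. By (\ref{dd}), $J\|u\|^2=d^2+o(1)$. Also $Ju^2$ is uniformly integrable, since the leading term of $\sqrt Ju$ is a quadratic polynomial with bounded coefficients. Expanding $\log(1+u)$ and using Lindeberg's theorem shows that (F3) applies with this $d$.\done

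For Theorem 3(i), take $\cP=\cP_c$. Merging two or more of its cells strictly increases the criterion, which gives (\ref{merge}). Also $\|R_i'-R_i\|_F^2=O(p/n)$, so $(R_1',R_2')\in\cN_\eta$ for large $n$. Lemma 3 gives the result.

For Theorem 2(i), we use the Szeg\H{o}--Kolmogorov formula (Brockwell and Davis 1991, Section 5.8). It states that the variance of one term of the $i$th sequence, given its whole past, is $\exp\{(2\pi)^{-1}\int\log f_i\}$. Writing determinants as products of conditional variances, we obtain
\begin{align}\label{sz}
h(V)\ge-c^*(|V|-1)\quad(V\ne\emptyset),\qquad h(\{1,\ldots,L\})/L\to-c^*\quad(L\to\infty).
\end{align}
Let $B_i$ be the leading $b\times b$ submatrix of $R_i$, and let $\cP$ consist of singletons. Then (\ref{sz}) implies (\ref{merge}). If $\rho_{ij}$ is the autocorrelation of sequence $i$ at lag $j$, then
\[
p^{-1}\|R_i'-R_i\|_F^2\le\sum_{j\in\mathbb Z}\rho_{ij}^2\min(1,|j|/b)+o(1).
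\]
The autocorrelations are square summable, so $(R_1',R_2')\in\cN_\eta$ for a large fixed $b$ and all large $n$. Now $\cA(\cP)$ consists of the multiples of $I$, and $\tr\{(R_0')^2\}=J\tr(B_0^2)+o(p)$. By Lemma 1, the bound in Lemma 3 is the power of $\FS$ at $(R_1',R_2')$, up to $o(1)$.\done

\subsection*{Proof of Theorems 2(ii) and 3(ii)}
We work in standardized units. The true pair is $(R_1',R_2')\in\cN_\eta$ with $\eta\le1$, so that $ES_i=R_i'$, $S_0=wS_1+(1-w)S_2$ and $v_0=z$. All probability statements are uniform over $\cN_\eta$. Put
\[
F(\cP)=\sum_{V\in\cP}\{h(V)-n^{-1}\log p\},
\]
with $h$ computed at the centre $(R_1,R_2)$.

\begin{lemma}
Assume (C1), (C2) and $\log p=O(n)$, and fix $L$. With probability tending to one, the eigenvalues of all $S_{i,V}$ with $|V|\le L$ lie in a fixed compact subset of $(0,\infty)$ that does not depend on $\eta$. Moreover,
\[
\|(S_i-R_i)^{\hP}\|_F^2\le2\eta p+o_p(p),\qquad F(\hP)\le\min_\cP F(\cP)+C\sqrt\eta\,p+o_p(p).
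\]
The minimum is over partitions with cells of size at most $L$, and $C$ depends only on $\lambda$.
\end{lemma}
\pf After whitening, the diagonal entries of $S_{i,V}$ and the reciprocals of the diagonal entries of its inverse are chi-squared variables divided by $\nu_i$. Their degrees of freedom lie between $\nu_i-L+1$ and $\nu_i$. For any $a>0$, such a variable leaves a large enough compact subset of $(0,\infty)$ with probability at most $e^{-an}$. A union bound over the $O(p^L)$ sets $V$ proves the first assertion.

Join two variables if their correlation exceeds $n^{-1/2}$ in absolute value in $R_1'$ or $R_2'$. This graph has degree $O(n)$. Hence at most $n^Cp^{k-1}$ sets of size at most $L$ contain a given variable and have $k$ connected components. Let $V$ be such a set, with components $V_1,\ldots,V_k$ and $k\ge2$. If $V\in\hP$, splitting it cannot decrease (\ref{crit}). Therefore
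\begin{align}\label{wilks}
Z_V:=-\sum_{i=1}^2\frac{\nu_i}2\log\frac{\det S_{i,V}}{\prod_a\det S_{i,V_a}}\ge(k-1)(\log p+n^{2/3}).
\end{align}
Suppose first that the components are independent. Each determinant ratio is then distributed as a product of at most $L$ independent beta variables, whatever the covariances within components (Anderson 2003, Section 9.3). Their first parameters lie in $[(\nu_i-L+1)/2,\nu_i/2]$ and their second parameters in $[1/2,L/2]$. The formula for beta moments gives $E\exp\{(1-L/\min_i\nu_i)Z_V\}\le n^C$. Since $\log p=O(n)$, the event (\ref{wilks}) has probability at most $n^Cp^{1-k}e^{-n^{2/3}}$.

In general, $R_{i,V}'$ lies between $1-\varepsilon_n$ and $1+\varepsilon_n$ times its block diagonal part, where $\varepsilon_n=L/(\lambda\sqrt n)$. The joint density of the contrasts on $V$ is then at most $e^{C\sqrt n}$ times their density under $1+\varepsilon_n$ times the block diagonal parts. So the probability bound increases by at most this factor. Summing over $V$, a given variable lies in a disconnected cell with probability at most $n^C\exp(C\sqrt n-n^{2/3})=o(1)$.

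On all connected sets of size at most $L$ containing this variable, the entries of $S_i-R_i'$ are at most $n^{-1/4}$ in absolute value, except with probability $n^Ce^{-c_0\sqrt n}$. Thus all but $o_p(p)$ variables lie in cells on which this bound holds. The first assertion controls the remaining cells. It follows that $\|(S_i-R_i')^{\hP}\|_F^2=o_p(p)$, which gives the first inequality.

Let $F'$ be $F$ computed at $(R_1',R_2')$. The same bounds show that $n^{-1}$ times (\ref{crit}) equals $F'+o_p(p)$ at $\hP$. This also holds at any deterministic partition with cells of size at most $L$, by the law of large numbers and the first assertion. Hence $F'(\hP)\le\min F'+o_p(p)$. Finally, $|\log\det R_i^\cP-\log\det(R_i')^\cP|\le\lambda^{-1}\sqrt p\,\|R_i-R_i'\|_F$. So $|F-F'|\le C\sqrt\eta\,p$ for every partition.\done

Suppose that $\|\hat A\|\le C$ and $\|\hat A\|_F^2\ge p/C$. By (F2) and $r\to\infty$, the conditional power of (\ref{rank}) given $\hat A$ is
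\[
\Phi\left(-z_\alpha+\frac{\theta^T\hat A\theta}{\sqrt{2\tr\{(\hat AR_0')^2\}}}\right)+o(1).
\]
To approach $\beta(A_0)$, where $\|A_0\|=O(1)$ and $\|A_0\|_F^2\asymp p$, it therefore suffices to keep $\|\hat A\|$ bounded and to make
\begin{align}\label{goal}
\eta,\qquad p^{-1/2}\|\hat A-A_0\|_F,\qquad p^{-1/2}|\theta^T(\hat A-A_0)\theta|
\end{align}
small, with probability tending to one. If a symmetric matrix $M$ has at most $k$ nonzero entries in each row, then (C4) and the Cauchy--Schwarz inequality give
\begin{align}\label{sp}
|\theta^TM\theta|\le C\sqrt k\,\|M\|_F .
\end{align}

\noindent{\it Proof of Theorem 2(ii).}
Choose $\delta>0$ with $n^{-1}\log p\le c^*-\delta$ for large $n$. Compare $\hP$ with the partition into intervals of length $L$. By Lemma 4 and (\ref{sz}),
\[
-c^*p+\delta|\hP|\le F(\hP)\le-c^*p+\omega p,\qquad\omega=\varepsilon_L+C\sqrt\eta+o_p(1),
\]
where $\varepsilon_L\to0$ as $L\to\infty$. Hence $|\hP|\le\omega p/\delta$. Using (\ref{sz}) again,
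\[
\sum_{V\in\hP}h(V)-h(\{1,\ldots,p\})\le F(\hP)+c^*|\hP|+c^*p\le C\omega p .
\]
The left side is a weighted sum of the Kullback--Leibler divergences of $N_p(0,R_i)$ from $N_p(0,R_i^{\hP})$. By (C2), each divergence is at least $c_0\|R_i-R_i^{\hP}\|_F^2$. With $A_1=(R_0^{\hP})^{-1}$ we obtain
\[
\|R_0^{\hP}-R_0\|_F^2+\|A_1-R_0^{-1}\|_F^2\le C\omega p,
\]
where $C$ does not depend on $L$.

Fix $\varepsilon'>0$. Replacing each $f_i$ by a Fej\'er mean tapers $R_0$ to a matrix $\tilde R$ of fixed bandwidth, with eigenvalues in $[\lambda,1/\lambda]$ and $\|\tilde R-R_0\|\le\varepsilon'$. Choose a polynomial $q$ within $\varepsilon'$ of $1/t$ on this interval. The map $M\mapsto M^{\hP}$ does not increase the operator norm. So $A_1-R_0^{-1}$ is within $C\varepsilon'$ of $q(\tilde R^{\hP})-q(\tilde R)$ in that norm. The latter matrix has fixed bandwidth, and its Frobenius norm is at most $C_{\varepsilon'}\|R_0^{\hP}-R_0\|_F$. By (\ref{sp}),
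\[
p^{-1/2}|\theta^T(A_1-R_0^{-1})\theta|\le C\varepsilon'+C_{\varepsilon'}\sqrt\omega .
\]
Lastly, $\hat A-A_1$ has at most $L$ nonzero entries in each row. By Lemma 4, $\|\hat A\|\le C_L$ with probability tending to one, and $\|\hat A-A_1\|_F^2\le C_L\eta p+o_p(p)$. Choose first $\varepsilon'$, then $L$, and then $\eta$. With (\ref{sp}), this makes (\ref{goal}) as small as we wish for $A_0=R_0^{-1}$.\done

\noindent{\it Proof of Theorem 3(ii).}
Take $L=b$, and let $\hP'$ be the common refinement of $\hP$ and the true blocks. Since $h$ is additive across blocks,
\[
F(\hP)=F(\hP')+n^{-1}\log p\,(|\hP'|-|\hP|).
\]
By uniqueness, each block that $\hP'$ does not split according to $\cP_c$ raises $F(\hP')$ above $JF(\cP_c)$ by at least a fixed amount. At most $2(|\hP'|-|\hP|)$ blocks meet a cell of $\hP$ that crosses blocks. Lemma 4 therefore shows that, on all but $C\sqrt\eta\,p+o_p(p)$ blocks, the cells of $\hP$ are exactly those of $\cP_c$.

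Let $A$ attain $\beta^*$, with $\|A\|_F=1$. For each $\hat V\in\hP$, consider all signed bijections from cells $V\in\cP_c$ onto $\hat V$. Choose the one that carries $(B_{1,V},B_{2,V})$ closest, in Frobenius norm, to the correlation matrices of $S_{1,\hat V}$ and $S_{2,\hat V}$. Break ties at random, and use the chosen bijection to carry $A_V$ to $\hat V$. If no cell has the right size, use the zero matrix. Call the resulting block diagonal matrix $\tilde A$, and apply (\ref{rank}) with
\[
\hat A=\diag(S_0)^{-1/2}\tilde A\,\diag(S_0)^{-1/2}.
\]
This test is invariant and has level $\alpha$.

Suppose that $\hat V$ is a copy of $V_0\in\cP_c$ and that its sample correlations are close enough to $(B_{1,V_0},B_{2,V_0})$. There are finitely many candidates, so the chosen bijection $V\to V_0$ matches the population correlations exactly. It extends to an element of $H(\cP_c)$: use its inverse on $V_0$ if $V\ne V_0$, and the identity on the other cells. Hence it carries $A_V$ to $A_{V_0}$. Lemma 4 now shows that $\|\hat A\|$ is bounded with probability tending to one, and that
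\[
\|\hat A-I_J\otimes A\|_F^2\le C\sqrt\eta\,p+o_p(p).
\]
This difference has at most $2b$ nonzero entries in each row. Thus (\ref{sp}) makes (\ref{goal}) small for $A_0=I_J\otimes A$ as $\eta\downarrow0$.\done

\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Anderson, T. W. 2003. An Introduction to Multivariate Statistical Analysis, 3rd ed., Hoboken, NJ: Wiley.
\item Bai, Z. and Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem, Statistica Sinica, 6, 311--329.
\item Balle, B., Bell, J., Gasc\'on, A. and Nissim, K. 2019. The privacy blanket of the shuffle model, Advances in Cryptology, CRYPTO 2019, 638--667.
\item Brockwell, P. J. and Davis, R. A. 1991. Time Series: Theory and Methods, 2nd ed., New York: Springer.
\item Cai, T. T., Liu, W. and Xia, Y. 2014. Two-sample test of high dimensional means under dependence, Journal of the Royal Statistical Society: Series B, 76, 349--372.
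\item Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T. and Liu, T. 2016. Info-clustering: a mathematical theory for data clustering, IEEE Transactions on Molecular, Biological and Multi-Scale Communications, 2, 64--91.
\item Chen, S. X. and Qin, Y.-L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing, The Annals of Statistics, 38, 808--835.
\item Dai, O. E., Cullina, D. and Kiyavash, N. 2019. Database alignment with Gaussian features, Proceedings of Machine Learning Research, 89, 3225--3233.
\item Devijver, E. and Gallopin, M. 2018. Block-diagonal covariance selection for high-dimensional Gaussian graphical models, Journal of the American Statistical Association, 113, 306--314.
\item Feng, L. and Sun, F. 2015. A note on high dimensional two sample mean test, arXiv:1502.05455.
\item Feng, L., Zou, C., Wang, Z. and Zhu, L. 2015. Two-sample Behrens--Fisher problem for high-dimensional data, Statistica Sinica, 25, 1297--1312.
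\item Feng, L., Zou, C., Wang, Z. and Zhu, L. 2017. Composite $T^2$ test for high-dimensional data, Statistica Sinica, 27, 1419--1436.
\item Han, Y. and Niles-Weed, J. 2024. Approximate independence of permutation mixtures, arXiv:2408.09341.
\item Hannan, J. F. and Robbins, H. 1955. Asymptotic solutions of the compound decision problem for two completely specified distributions, The Annals of Mathematical Statistics, 26, 37--51.
\item Harchaoui, Z., Liu, L. and Pal, S. 2024. Asymptotics of discrete Schr\"odinger bridges via chaos decomposition, Bernoulli, 30, 1945--1970.
\item Ingster, Y. I. and Suslina, I. A. 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models, New York: Springer.
\item Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. 2020. An adaptable generalization of Hotelling's $T^2$ test in high dimension, The Annals of Statistics, 48, 1815--1847.
\item Narayanan, H. 1991. The principal lattice of partitions of a submodular function, Linear Algebra and its Applications, 144, 179--216.
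\item Park, J. and Ayyala, D. N. 2013. A test for the mean vector in large dimension and small samples, Journal of Statistical Planning and Inference, 143, 929--943.
\item Scheff\'e, H. 1943. On solutions of the Behrens--Fisher problem, based on the $t$-distribution, The Annals of Mathematical Statistics, 14, 35--44.
\item Srivastava, M. S. and Du, M. 2008. A test for the mean vector with fewer observations than the dimension, Journal of Multivariate Analysis, 99, 386--402.
\item Srivastava, M. S., Katayama, S. and Kano, Y. 2013. A two sample test in high dimensional data, Journal of Multivariate Analysis, 114, 349--358.
\item Wang, P. 2026. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
\end{description}
\end{document}
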